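\pdfoutput=1
\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{booktabs,amssymb,mathtools,amsthm,microtype}
\usepackage{algorithm,algorithmic,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Isq}{\operatorname{Isq}}
\newcommand{\sign}{\operatorname{sign}}

\title{\LARGE\bfseries LATCH: Spectral Clipping with an Asymptotically\\Optimal Number of Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-ball optimizers apply a nonlinear map to the singular values of each update, and on accelerators this map is assembled from matrix products. With $m$ products one can only form polynomials of degree at most $2^m$. Standard iterations miss the resulting lower bound by a constant factor. We introduce LATCH (\textbf{Lat}ched \textbf{Ch}ebyshev doubling), which attains the bound up to a doubly logarithmic additive term. Clipping a matrix of norm at most $\kappa\tau$ at radius $\tau$, with error $\delta\tau$, takes $\log_2(\kappa/\delta)+\mathcal O(\log\log(\kappa/\delta))$ products, and $\log_2(\kappa/\delta)-6$ are necessary. At condition number $\kappa$ and fixed accuracy, the optimal count is $(1+o(1))\log_2\kappa$ for the polar factor and the inverse, and $(\frac12+o(1))\log_2\kappa$ for inverse roots of a positive definite matrix. For inversion this is half the cost of Chebyshev-accelerated Newton--Schulz. More generally, for every continuous semialgebraic function on a compact interval, the number of products needed for accuracy $\epsilon$ is the binary logarithm of the degree needed, up to $\mathcal O(\log\log(1/\epsilon))$.
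\end{abstract}

\section{Introduction}
\label{sec:intro}
Matrix functions have become part of the inner loop of neural-network training. Muon replaces an update by its polar factor~\citep{muon}, Shampoo multiplies it by inverse roots~\citep{shampoo}, and several recent methods clip its singular values~\citep{spectra,nbclt}. Factorizations are slow on accelerators, so these maps are commonly approximated with matrix products alone. The same restriction arises in electronic-structure calculations~\citep{rubensson} and in homomorphic encryption~\citep{cheon,lee}. In all these settings the number of products is the main cost.

Formally, let $Z=U\operatorname{diag}(\sigma_i)V^\top$, and write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms. Clipping at radius $\tau$ is the projection $\Pi_\tau(Z)=U\operatorname{diag}(\min\{\sigma_i,\tau\})V^\top$. The local-training method NBCLT of Pan, Yang and Yang~\citep{nbclt} calls this projection twice per local step. Their analysis accepts an approximation $Y$ with $\|Y\|\le\tau$ if the residual
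\begin{equation}
\label{eq:res}
\res_\tau(Z,Y):=\sup_{\|X\|\le\tau}\langle Z-Y,X-Y\rangle
=\tau\|Z-Y\|_*-\langle Z-Y,Y\rangle
\end{equation}
stays within a budget that shrinks with the training horizon.

Two parameters make this hard: the ratio $\kappa$ between the scale of $Z$ and the radius, and the accuracy $\delta$ at the kink $\sigma=\tau$. The PolyGram-RCClip oracle of~\citep{nbclt} is certified to reach residual $\delta^2(\tau\|Z\|_*+2\|Z\|_F^2)$ with $\mathcal O(\kappa^3+\kappa^2/\delta^2)$ products. The implementation uses degree $20$, for which no such guarantee is claimed. One can also express clipping through two matrix sign computations, following Cesista and Su (see~\citep[Appendix~C.4]{pethick}). With Newton--Schulz iterations this gives a count of logarithmic order, but it leaves the actual cost undetermined. Our first question is therefore:
\begin{quote}
\textit{How many matrix products does a certified spectral clip require, including the leading constant?}
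\end{quote}

\begin{table}[tbp]
\centering
\caption{Leading terms of the product count. For the classical iterations, the constants come from the factor by which one step reduces a large condition number: $3\sqrt3/2$ for two products (cubic), about $4.26$ for three (quintic), and $4$ for two (inversion; for a general matrix this factor applies to $\kappa^2$).}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llccc}
\toprule
Task & Earlier method & Earlier count & \textbf{LATCH} & Lower bound\\
\midrule
Clipping & PolyGram-RCClip~\citep{nbclt} & $\mathcal O(\kappa^3+\kappa^2/\delta^2)$ & $\log_2(\kappa/\delta)$ & $\log_2(\kappa/\delta)$\\
 & Two sign calls~\citep{pethick} & $\mathcal O(\log(\kappa/\delta))$ & & \\
Polar factor & Scaled cubic~\citep{chenchow} & $1.45\log_2\kappa$ & $\log_2\kappa$ & $\log_2\kappa$\\
 & Polar Express~\citep{polarexpress} & $1.44\log_2\kappa$ & & \\
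General inverse & Pan--Schreiber~\citep{panschreiber} & $2\log_2\kappa$ & $\log_2\kappa$ & $\log_2\kappa$\\
Definite inverse & Pan--Schreiber~\citep{panschreiber} & $\log_2\kappa$ & $\frac12\log_2\kappa$ & $\frac12\log_2\kappa$\\
\bottomrule
\end{tabular}
\end{table}

A gap is already present for the simpler maps from which clipping is built. Product-only inversion goes back to Schulz~\citep{schulz}, and Chebyshev scaling was added by Pan and Schreiber~\citep{panschreiber}. For the sign and polar maps, the logarithmic order is known to be optimal~\citep{cheon}, and the best \emph{compositions} of polynomials of prescribed degrees have been identified~\citep{chenchow,lee,polarexpress}; see also~\citep{topollai}. Faster evaluation of the individual steps~\citep{sastre,jarlebring} can improve the constants in Table~\ref{tab:comparison}. It cannot close the gap with odd steps of bounded degree, since an odd polynomial built from $c\ge1$ products has degree at most $2^c-1$. Nor is it clear that any program can do so, because a generic polynomial of degree $n$ needs on the order of $\sqrt n$ products~\citep{paterson}. This suggests a second question:
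\begin{quote}
\textit{For the spectral maps used in optimization, can $m$ products do nearly the work of a polynomial of degree $2^m$?}
\end{quote}

We answer both questions with LATCH. The contributions are the following.
\begin{itemize}
\item We compute $x^{-1/p}$ on $[4^{-k},1]$ to fixed relative accuracy with $k+\mathcal O_p(\log k)$ products (Theorem~\ref{thm:root}). The construction reads coarse approximations of many roots of $x$ from one chain of $k$ products, using only linear combinations.
\item We determine the cost of spectral clipping up to a doubly logarithmic term, both for the spectral-norm error and for the residual~\eqref{eq:res} (Theorem~\ref{thm:clip}). The resulting oracle meets the NBCLT residual budget at every horizon.
\item We determine the leading constants for the polar factor, the inverse and all inverse roots (Theorem~\ref{thm:classical}). We know of no earlier scheme that attains any of them.
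\item We show that the degree bound is tight, up to $\mathcal O(\log\log(1/\epsilon))$, for every continuous semialgebraic function (Theorem~\ref{thm:general}).
\end{itemize}
The new part is the upper bounds. The lower bounds use the classical inequalities of Bernstein and Markov.

\section{Preliminaries: Spectral Maps under a Product Budget}
\label{sec:prelim}
We first fix the cost model, and then use a quadratic map to show where Newton--Schulz loses a constant factor.

\subsection{Programs and the Degree Bound}
\label{subsec:model}
A \emph{scalar program} starts from $1$ and a variable $x$. Real linear combinations of available quantities are free, and multiplying two of them costs one \emph{product}. This is the nonscalar model of~\citep{paterson}. Substituting a symmetric matrix for $x$ evaluates the same polynomial on every eigenvalue, with the same number of matrix products. For $Z\in\mathbb R^{r'\times r}$ with $r\le r'$, we run a scalar program on the Gram matrix $Z^\top Z$ and multiply the result by $Z$. Only two products then involve the larger dimension. Wide matrices are transposed first.

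Our lower bounds hold in a more permissive model. In a \emph{matrix program}, a product may multiply two matrices of any sizes whose entries are affine functions of the entries of the input and of earlier products. The output is another such affine function. Coefficients may depend on the dimensions and problem parameters, but not on the input. Transposes, traces and constant matrices are thus free, and independent products can be merged into one. By induction,
\begin{equation}
\label{eq:degree}
\text{after $m$ products, every output entry is a polynomial of degree at most }2^m.
\end{equation}

\subsection{A Quadratic Example}
\label{subsec:example}
Let $q(y)=4y(1-y)$ and $x=\sin^2\varphi$. The iteration $z_0=x$, $z_{j+1}=q(z_j)$ is Chebyshev doubling, and $z_j=\sin^2(2^j\varphi)$. One product multiplies small inputs by $4$, which is the largest rate that Markov's inequality allows.

An inverse, however, requires the multiplier $z_j/x$. Scaled Newton--Schulz runs a slightly damped version of this iteration and spends a second product per step on the multiplier. LATCH omits the second product. If $J$ is the first time at which $z_J$ has constant size, then $x$ is comparable to $4^{-J}$. It is enough to recover $4^J$ afterwards from the sequence $(z_j)$, and we do so with logarithmically many products.

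\section{LATCH Framework}
\label{sec:framework}

\subsection{Design}
\label{subsec:design}
Fix integers $k\ge2$ and $p\ge1$. The construction has three components.

\paragraph{Latched doubling.}
A plain doubling orbit can return to $0$ and stay there. We prevent this with a delayed linear feedback. Let $D$ be the least integer with $(5/4)^D\ge32k$. Put $h_t=h_0(5/4)^t$ for $0\le t\le D$, with $h_0$ chosen so that $\sum_th_t=1/3$. With $z_j=0$ for $j<0$, iterate
\begin{equation}
\label{eq:chain}
\beta_j=\sum_{t=0}^Dh_tz_{j-t},\qquad z_{j+1}=q(z_j-\beta_j).
\end{equation}
Each step still costs one product. While the orbit grows geometrically, the feedback is only an $\mathcal O(1/k)$ fraction of $z_j$. Once the orbit has reached $3/10$, it stays at or above that level after a further
\begin{equation}
\label{eq:Lambda}
\Lambda:=(D+1)\bigl(1+\lceil\log_{6/5}(1/h_0)\rceil\bigr)=\mathcal O(\log^2k)
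\end{equation}
steps. We call this behavior latching.

\paragraph{Roots from linear combinations.}
For $1\le i\le I:=\lceil\log_2k\rceil$, let $s_i=p2^i$ and $\theta_i=2^{-1/s_i}$. Define
\begin{equation}
\label{eq:V}
V_i=\frac1{4s_i}\Bigl(\sum_{j=0}^k\theta_i^jz_j+\frac{\theta_i^{k+1}}{1-\theta_i}\Bigr),
\qquad
b_i=\begin{cases}1/30,&s_i\ge\Lambda,\\1/(30\Lambda),&s_i<\Lambda.\end{cases}
\end{equation}
These quantities cost no products. We will show that $b_i\theta_i^J\le V_i\le\theta_i^J$, so $V_i$ is a coarse approximation of $z_0^{1/(2s_i)}$. Without the feedback, the sums are essentially truncated Weierstrass functions, whose H\"older behavior is classical~\citep{hardy}. Latching makes the distortion $1/b_i$ an absolute constant at all but $\mathcal O(\log\Lambda)$ levels.

\paragraph{Inversion from coarse to fine.}
The last root $V_I$ is well conditioned and cheap to invert. Since $\theta_i=\theta_{i+1}^2$, the square of an inverse of $V_{i+1}$ is a good starting point for inverting $V_i$. Descending through all levels costs $\mathcal O(\log k)$ products.

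\subsection{LATCH-Root}
Algorithm~\ref{alg:root} combines these components and finishes with the standard Newton iteration for inverse roots~\citep{higham}. All iteration counts are fixed in advance, so the output is one polynomial in $x$.

\begin{algorithm}[H]
\caption{LATCH-Root}
\label{alg:root}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x\in[0,1]$, integers $k\ge2$ and $p\ge1$, accuracy $\epsilon$.
\STATE Set $z_0\leftarrow4^{-k}+(1-4^{-k})x$ and compute $z_1,\dots,z_k$ by~\eqref{eq:chain}.
\STATE Form $V_1,\dots,V_I$ by~\eqref{eq:V}.
\FOR{$i=I,I-1,\dots,1$}
\STATE Set $u_i\leftarrow1$ if $i=I$, and $u_i\leftarrow(b_{i+1}u_{i+1})^2$ otherwise.
\STATE Repeat $\lceil\log_2(4/b_i^3)\rceil$ times: $u_i\leftarrow u_i(2-V_iu_i)$.
\ENDFOR
\STATE Set $R\leftarrow\frac14(b_1u_1)^4$.
\STATE Repeat $\mathcal O_p(\log\Lambda+\log\log(1/\epsilon))$ times: $R\leftarrow R\,(p+1-xR^p)/p$.
\STATE \textbf{return} $R$.
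\end{algorithmic}
\end{algorithm}

\subsection{LATCH-Clip}
Normalize $\tau=1$ and put $t=(\sigma^2-1)/(\sigma^2+1)$. Then
\begin{equation}
\label{eq:clipidentity}
\min\{\sigma,1\}=\sigma\,(1+\sigma^2)^{-1/2}\Bigl(\frac{1+|t|}2\Bigr)^{-1/2}.
\end{equation}
The factor $\sigma(1+\sigma^2)^{-1/2}$ is the soft clip of~\citep{spectra}, and it carries the dependence on $\kappa$. The kink is confined to $|t|$, which we replace by the upper bound $\sqrt{t^2+\delta^2}$.

In Algorithm~\ref{alg:clip}, $\Isq_{[a,b]}(v)$ denotes $b^{-1/2}R(v/b)$. Here $R$ is the output of Algorithm~\ref{alg:root} with $p=2$, $k=\max\{2,\lceil\frac12\log_2(b/a)\rceil\}$ and $\epsilon=\delta^2/64$. The identity matrix is $\mathbf I$.

\begin{algorithm}[H]
\caption{LATCH-Clip}
\label{alg:clip}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Z$ with $\|Z\|\le\kappa\tau$, accuracy $\delta$. Set $\epsilon\leftarrow\delta^2/64$.
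\STATE $R_1\leftarrow\Isq_{[1,1+\kappa^2]}(\mathbf I+Z^\top Z/\tau^2)$.
\STATE $S\leftarrow(\mathbf I-2R_1^2)^2+\delta^2\mathbf I$.
\STATE $A\leftarrow S\cdot\Isq_{[\delta^2,2]}(S)+6\epsilon\mathbf I$.
\STATE $R_2\leftarrow\Isq_{[1/2,2]}\bigl((\mathbf I+A)/2\bigr)$.
\STATE \textbf{return} $Y=Z(R_1R_2)$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Guarantees}
\label{sec:guarantees}
All statements concern exact arithmetic, and no constant depends on the matrix dimensions. Proofs are in the appendices. We begin with the scalar result on which the others rest.

\begin{theorem}[Inverse roots]
\label{thm:root}
Let $k\ge2$, $p\ge1$ and $0<\epsilon\le1/4$. Algorithm~\ref{alg:root} uses
\[
k+\mathcal O_p\bigl(\log k+\log\log(1/\epsilon)\bigr)
\]
products. Its output satisfies $0\le x^{1/p}R(x)\le1$ on $[0,1]$, and $x^{1/p}R(x)\ge1-\epsilon$ on $[4^{-k},1]$.
\end{theorem}

The free operations are also few. The algorithm performs $\mathcal O_p(k\log k+\log\log(1/\epsilon))$ additions and scalings, each of which costs $\mathcal O(r^2)$ on an $r\times r$ matrix.

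\subsection{Complexity of Spectral Clipping}

\begin{theorem}[Optimal cost of clipping]
\label{thm:clip}
Let $\kappa\ge2$, $0<\delta\le1/64$ and $\tau>0$. For inputs with $\|Z\|\le\kappa\tau$, consider the requirements
\[
\text{\rm(A)}\quad\|Y-\Pi_\tau(Z)\|\le\delta\tau,
\qquad\qquad
\text{\rm(B)}\quad\|Y\|\le\tau\ \text{ and }\ \res_\tau(Z,Y)\le\delta^2\tau\|Z\|_*.
\]
\begin{enumerate}
\item Algorithm~\ref{alg:clip} meets both with $\log_2(\kappa/\delta)+\mathcal O(\log\log(\kappa/\delta))$ products.
\item In any dimensions, a matrix program that meets either requirement on all such inputs uses at least $\log_2(\kappa/\delta)-6$ products.
\item There is one diagonal input $Z$, of order at most $\kappa/\delta$, such that every polynomial $P$ for which $Y=ZP(Z^\top Z)$ meets {\rm(A)} has $2\deg P+1\ge\kappa/(54\delta)$.
\end{enumerate}
\end{theorem}

Part~3 covers Gram-polynomial methods that choose their coefficients after inspecting the input, for example through a norm estimate and a table lookup. On large matrices, even knowing the whole spectrum cannot improve the leading term for requirement~(A).

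\subsection{Effect on Clipped Local Training}
The inexact-projection theorem of~\citep[Section~4.2]{nbclt} concerns $T$ rounds with $K$ local steps each. It asks that the sum of the $2K$ residuals in a round be $\mathcal O(1/T)$, in expectation and on average over rounds and clients.

\begin{corollary}[A product-only oracle within the residual budget]
\label{cor:budget}
Suppose that the update ball is a product of $B$ spectral-norm balls and of blocks that are projected exactly. Consider a spectral block with input $Z$, radius $\tau$ and smaller dimension $r$, and put $s=\|Z\|_F$. Return $Z$ if $s\le\tau$. Otherwise run Algorithm~\ref{alg:clip} with
\[
\kappa=2s/\tau,\qquad \delta^{-1}=\max\bigl\{64,\,(2BKT\tau s\sqrt r)^{1/2}\bigr\}.
\]
Then all outputs are feasible, and the residuals of each client sum to at most $1/T$ in every round.
\end{corollary}

Indeed, residuals add over blocks, and $\|Z\|_*\le s\sqrt r$ bounds each block residual by $1/(2BKT)$. The hypothesis of that theorem therefore holds on every trajectory, at a cost per call that is logarithmic in the horizon, the width and the input scale.

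\subsection{Polar Factors, Inverses and Inverse Roots}

\begin{theorem}[Optimal cost of the classical maps]
\label{thm:classical}
Let $\kappa\ge2$ and $0<\epsilon\le1/4$, and consider inputs $Z=U\operatorname{diag}(\sigma_i)V^\top$ with all $\sigma_i\in[1/\kappa,1]$. For each task below, the least number $m$ of products satisfies
\[
c\log_2\kappa-\mathcal O(1)\ \le\ m\ \le\ c\log_2\kappa+\mathcal O\bigl(\log\log(\kappa/\epsilon)\bigr).
\]
\begin{enumerate}
\item Polar factor, with $\|Y-UV^\top\|\le\epsilon$: here $c=1$.
\item Inverse of a square matrix, with $\|YZ-\mathbf I\|\le\epsilon$: here $c=1$.
\item Inverse $p$-th root of a positive definite matrix, with $\|Z^{1/p}Y-\mathbf I\|\le\epsilon$: here $c=1/2$, and the implied constants depend on $p$.
\end{enumerate}
\end{theorem}

The leading term is thus determined for all accuracies down to $\epsilon=\exp(-\kappa^{o(1)})$. For symmetric inputs, part~1 is the matrix sign function. The polar program also returns $\|Y\|\le1$ when some singular values lie below $1/\kappa$, so its output is always a feasible Muon direction.

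\subsection{General Spectral Maps}
A function is \emph{semialgebraic} if its graph is described by finitely many polynomial equations and inequalities. Examples include clipping, soft thresholding, the positive part and rational powers. For $f:[-1,1]\to\mathbb R$, let $n_f(\epsilon)\ge1$ be the least $n$ such that some polynomial of degree at most $n$ is uniformly within $\epsilon$ of $f$. Let $m_f(\epsilon)$ be the least number of products in a scalar program with that accuracy.

\begin{theorem}[The degree bound is tight]
\label{thm:general}
For every continuous semialgebraic $f:[-1,1]\to\mathbb R$, as $\epsilon\to0$,
\[
\log_2n_f(\epsilon)\ \le\ m_f(\epsilon)\ \le\ \log_2n_f(\epsilon)+\mathcal O_f\bigl(\log\log(1/\epsilon)\bigr).
\]
If $f$ is not real-analytic on the closed interval, then $m_f(\epsilon)=\gamma^{-1}\log_2(1/\epsilon)+\mathcal O_f(\log\log(1/\epsilon))$. Here $\gamma$ is the smallest exponent of a singularity of $f$, with exponents at $\pm1$ doubled; see~\eqref{eq:gamma}.
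\end{theorem}

For example, the best error attainable with $m$ products is $2^{-m}m^{\mathcal O(1)}$ for $|x|$ on $[-1,1]$, and $4^{-m}m^{\mathcal O(1)}$ for $\sqrt x$ on $[0,1]$. The first rate also applies to projection onto the positive semidefinite cone. The number of singularities does not enter the leading term, because one chain serves all of them.

\section*{AI Use Statement}
This manuscript, including its proofs, was produced by an AI system. The proofs have not been checked by a proof assistant, and no numerical experiments were run.

\begin{thebibliography}{99}
\small
\bibitem{polarexpress} N.~Amsel, D.~Persson, C.~Musco, and R.~M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932, 2025.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{chenchow} J.~Chen and E.~Chow. A stable scaling of Newton--Schulz for improving the sign function computation of a Hermitian matrix. Argonne National Laboratory preprint, 2014.
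\bibitem{cheon} J.~H. Cheon, D.~Kim, and D.~Kim. Efficient homomorphic comparison methods with optimal complexity. In \emph{ASIACRYPT}, 2020.
\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{shampoo} V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. In \emph{ICML}, 2018.
\bibitem{hardy} G.~H. Hardy. Weierstrass's non-differentiable function. \emph{Trans. Amer. Math. Soc.}, 17, 1916.
\bibitem{higham} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.
\bibitem{jarlebring} E.~Jarlebring and G.~Lorentzon. The polynomial set associated with a fixed number of matrix-matrix multiplications. arXiv preprint, 2025.
\bibitem{spectra} X.~Jiang, A.~Semenov, and S.~U. Stich. Enhancing LLM training via spectral clipping. arXiv:2603.14315, 2026.
\bibitem{muon} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
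\bibitem{kungtraub} H.~T. Kung and J.~F. Traub. All algebraic functions can be computed fast. \emph{J. ACM}, 25, 1978.
\bibitem{lee} E.~Lee, J.-W. Lee, J.-S. No, and Y.-S. Kim. Minimax approximation of sign function by composite polynomial for homomorphic comparison. \emph{IEEE Trans. Dependable Secure Comput.}, 19, 2022.
\bibitem{nbclt} L.~Pan, S.~Yang, and J.~Yang. NBCLT: Parameter-agnostic norm-ball clipped local training. arXiv:2610.17913, 2026.
\bibitem{panschreiber} V.~Pan and R.~Schreiber. An improved Newton iteration for the generalized inverse of a matrix, with applications. \emph{SIAM J. Sci. Stat. Comput.}, 12, 1991.
\bibitem{paterson} M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 2, 1973.
\bibitem{pethick} T.~Pethick. How to build and train your recurrent-depth model: A fixed-point perspective. arXiv:2611.31513, 2026.
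\bibitem{rubensson} E.~H. Rubensson. Nonmonotonic recursive polynomial expansions for linear scaling calculation of the density matrix. \emph{J. Chem. Theory Comput.}, 7, 2011.
\bibitem{sastre} J.~Sastre. Efficient evaluation of matrix polynomials. \emph{Linear Algebra Appl.}, 539, 2018.
\bibitem{schulz} G.~Schulz. Iterative Berechnung der reziproken Matrix. \emph{Z. Angew. Math. Mech.}, 13, 1933.
\bibitem{topollai} K.~Topollai and A.~Choromanska. Cost-free spectral estimation for adaptive Newton--Schulz in matrix optimizers. arXiv:2609.33047, 2026.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Inverse-root analysis}
\label{app:root}

\subsection{Notation and preliminaries}
The definition of $D$ gives $32k\le(5/4)^D\le40k$. Since $3h_0\sum_{t=0}^D(5/4)^t=1$ and this sum lies between $(5/4)^D$ and $5(5/4)^D$, we have
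\begin{equation}
\label{eq:h0}
\frac1{600k}\le h_0\le\frac1{96k}.
\end{equation}
This justifies the estimate in~\eqref{eq:Lambda}. Fix $z_0\in[4^{-k},1]$. For the analysis, continue~\eqref{eq:chain} for all $j\ge0$, and let $J$ be the first index with $z_J\ge3/10$.

\subsection{Auxiliary lemmas}

\begin{lemma}[Invariant region]
\label{lem:invariant}
For all $j\ge0$, we have $0\le2\beta_j\le z_j\le1$, $\beta_j\le1/3$ and $z_{j+1}\ge q(\beta_j)$.
\end{lemma}
\begin{proof}
The first chain of inequalities holds at $j=0$, where $\beta_0=h_0z_0$. Suppose it holds up to $j$. Then $\beta_j\le\sum_th_t=1/3$ and $z_j-\beta_j\in[\beta_j,1-\beta_j]$. Hence
\[
1\ge z_{j+1}\ge q(\beta_j)\ge\tfrac83\beta_j\ge0.
\]
Using $h_{t+1}=\frac54h_t$ and $h_0\le1/32$, we obtain
\[
0\le\beta_{j+1}\le h_0z_{j+1}+\tfrac54\beta_j\le\bigl(h_0+\tfrac{15}{32}\bigr)z_{j+1}\le\tfrac12z_{j+1}.\qedhere
\]
\end{proof}

\begin{lemma}[Escape time]
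\label{lem:escape}
We have $J\le k$ and $3/10\le4^Jz_0\le3$. Moreover, $z_j\le2^{j-J}$ for $0\le j\le J$.
\end{lemma}
\begin{proof}
We show by induction that
\begin{equation}
\label{eq:growth}
z_{j+1}\ge4(1-3h_0)(1-z_j)z_j\ge2z_j\qquad(0\le j<J).
\end{equation}
If this holds at all earlier indices, then $z_{j-t}\le2^{-t}z_j$ for $t\ge0$. Therefore $\beta_j\le h_0z_j\sum_{t\ge0}(5/8)^t\le3h_0z_j$. Substituting $(1-3h_0)z_j\le z_j-\beta_j\le z_j$ into $q$ gives the first inequality. The second follows from $z_j<3/10$ and~\eqref{eq:h0}.

Since $z_0\ge4^{-k}$ and all $z_j\le1$, inequality~\eqref{eq:growth} implies $J\le2k$, $z_j\le2^{j-J}$ for $j\le J$, and $\sum_{j<J}z_j\le3/5$. Multiplying the first inequalities in~\eqref{eq:growth} gives
\[
1\ge z_J\ge4^Jz_0\,(1-6kh_0)\Bigl(1-\sum_{j<J}z_j\Bigr)\ge4^Jz_0\cdot\frac{15}{16}\cdot\frac25.
\]
Thus $4^Jz_0\le8/3$, which forces $J\le k$. Finally, $z_{j+1}\le4z_j$ gives $4^Jz_0\ge z_J\ge3/10$.
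\end{proof}

\begin{lemma}[Latching]
\label{lem:latch}
For all $j\ge J+\Lambda$, we have $z_j\ge3/10$.
\end{lemma}
\begin{proof}
Let $\zeta_j=\min\{z_j,3/10\}$ and $\beta_j'=\sum_th_t\zeta_{j-t}$. Then $\beta_j'\le\min\{\beta_j,1/10\}$. Since $q$ increases on $[0,1/2]$, Lemma~\ref{lem:invariant} gives
\begin{equation}
\label{eq:renewal}
z_{j+1}\ge q(\beta_j')\ge\frac{18}5\sum_{t=0}^Dh_t\zeta_{j-t}.
\end{equation}
For $J\le j\le J+D$, the sum contains $\zeta_J=3/10$ with weight at least $h_0$. Hence the $D+1$ terms $\zeta_{J+1},\dots,\zeta_{J+D+1}$ are all at least $h_0$.

The total weight in~\eqref{eq:renewal} is $6/5$. So if $D+1$ consecutive terms of $(\zeta_j)$ are at least $\nu$, then by induction every later term is at least $\min\{6\nu/5,3/10\}$. Apply this to $\lceil\log_{6/5}(1/h_0)\rceil$ successive blocks of length $D+1$.
\end{proof}

\begin{lemma}[Coarse roots]
\label{lem:roots}
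For $1\le i\le I$, we have $b_i\theta_i^J\le V_i\le\theta_i^J$.
\end{lemma}
\begin{proof}
Write $s=s_i\ge2$ and $\theta=2^{-1/s}$. Then $2\theta\ge\sqrt2$ and $s\le1/(1-\theta)\le2s$. Let $\tilde z_j=z_j$ for $j\le k$ and $\tilde z_j=1$ for $j>k$, so that $4sV_i=\sum_{j\ge0}\theta^j\tilde z_j$. By Lemma~\ref{lem:escape},
\[
4sV_i\le\theta^J\Bigl(\sum_{l\ge1}(2\theta)^{-l}+\frac1{1-\theta}\Bigr)\le\theta^J(3+2s)\le4s\theta^J.
\]
The term $j=J$ gives $V_i\ge3\theta^J/(40s)$, which suffices when $s<\Lambda$. When $s\ge\Lambda$ we have $\theta^\Lambda\ge1/2$, and Lemma~\ref{lem:latch} gives
\[
V_i\ge\frac1{4s}\cdot\frac3{10}\cdot\frac{\theta^{J+\Lambda}}{1-\theta}\ge\frac3{80}\theta^J\ge\frac{\theta^J}{30}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:root}}

\paragraph{Step 1: invert the coarse roots.}
We show by downward induction that level $i$ ends with $1/2\le V_iu_i\le1$. By Lemma~\ref{lem:roots}, this implies
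\begin{equation}
\label{eq:ui}
b_i/2\le b_iu_i\theta_i^J\le1.
\end{equation}
At level $I$, the inequalities $s_I\ge k\ge J$ give $\theta_I^J\ge1/2$. So the initial value of $V_Iu_I$ lies in $[b_I/2,1]$. At a level $i<I$, the initial value is
\[
V_iu_i=\frac{V_i}{\theta_i^J}\bigl(b_{i+1}u_{i+1}\theta_{i+1}^J\bigr)^2\in\bigl[b_ib_{i+1}^2/4,\,1\bigr].
\]
Since $b_{i+1}\ge b_i$, in both cases it lies in $[\nu,1]$ with $\nu=b_i^3/4$. Each update squares $1-V_iu_i$. After $\lceil\log_2(1/\nu)\rceil$ updates, this quantity lies between $0$ and $(1-\nu)^{1/\nu}\le1/2$.

\paragraph{Step 2: refine.}
Let $\omega=x^{1/p}R$. Since $\theta_1^4=4^{-1/p}$, the initial value of $R$ satisfies
\[
z_0^{1/p}R=\tfrac14(4^Jz_0)^{1/p}\bigl(b_1u_1\theta_1^J\bigr)^4\in\bigl[3b_1^4/640,\ 3/4\bigr],
\]
by Lemma~\ref{lem:escape} and~\eqref{eq:ui}. Always $x\le z_0$, and $z_0\le2x$ when $x\ge4^{-k}$. So initially $\omega\in[0,1]$, and $\omega\ge b_1^4/500$ when $x\ge4^{-k}$.

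The final loop applies $\mathcal N(\omega)=\omega(p+1-\omega^p)/p$, which is an increasing map of $[0,1]$ onto itself. Direct calculation gives
\[
\mathcal N(\omega)\ge\Bigl(1+\frac1{2p}\Bigr)\omega\quad(\omega\le\tfrac12),
\qquad
1-\mathcal N(\omega)\le\Bigl(1-\frac1{2p}\Bigr)(1-\omega)\quad(\omega\ge\tfrac12).
\]
Also $1-\mathcal N(\omega)\le\frac{p+1}2(1-\omega)^2$, because $\mathcal N'(1)=0$ and $|\mathcal N''|\le p+1$. Starting from $\omega\ge b_1^4/500$, we therefore reach $1-\omega\le1/(p+1)$ in $\mathcal O_p(\log\Lambda)$ iterations. A further $\mathcal O(\log\log(1/\epsilon))$ iterations give $1-\omega\le\epsilon$.

\paragraph{Step 3: count the products.}
The chain uses $k$ products. Each level with $s_i\ge\Lambda$ uses $\mathcal O(1)$, and there are at most $I$ such levels. There are at most $\log_2\Lambda$ other levels, and each uses $\mathcal O(\log\Lambda)$. Since $\log^2\Lambda=\mathcal O(\log k)$, the total is as stated.\qed

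\section{Clipping and the classical maps}
\label{app:clip}

\subsection{Notation and preliminaries}
We use three classical inequalities~\citep[Chapter~4]{devore}. Let $y$ be a real polynomial of degree at most $n$.
\begin{itemize}
\item If $|y|\le M$ on $[-b,b]$, then $|y'(x)|\le nM/\sqrt{b^2-x^2}$ for $|x|<b$ (Bernstein).
\item If $|y|\le M$ on an interval of length $\ell$, then $|y'|\le2n^2M/\ell$ on that interval (Markov).
\item A trigonometric polynomial $Q$ of degree at most $n$ has $\|Q'\|_\infty\le n\|Q\|_\infty$ (Bernstein).
\end{itemize}
By Theorem~\ref{thm:root}, we have $1-\epsilon\le\sqrt v\,\Isq_{[a,b]}(v)\le1$ for $v\in[a,b]$.

\subsection{Proof of Theorem~\ref{thm:clip}}
By scaling, assume $\tau=1$.

\paragraph{Step 1: the scalar map.}
Fix a singular value $\sigma\in[0,\kappa]$. Let $c=\min\{\sigma,1\}$, $t=1-2/(1+\sigma^2)$ and $\mu=\sqrt{t^2+\delta^2}$. We use $R_1,S,A,R_2$ for the corresponding eigenvalues in Algorithm~\ref{alg:clip}.

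The number $1-2R_1^2$ lies in $[-1,1]$ and is within $4\epsilon$ of $t$. Hence $S\in[\delta^2,2]$ and $|\sqrt S-\mu|\le4\epsilon$. Next, $S\cdot\Isq_{[\delta^2,2]}(S)$ is within $2\epsilon$ of $\sqrt S$, so
\[
|t|\le\mu\le A\le\mu+12\epsilon.
\]
In particular $(1+A)/2\in[1/2,2]$. By~\eqref{eq:clipidentity}, the output singular value $y=\sigma R_1R_2$ satisfies
\[
c\ \ge\ y\ \ge\ c\,(1-\epsilon)^2\Bigl(1+\frac{A-|t|}{1+|t|}\Bigr)^{-1/2}\ \ge\ c\Bigl(1-2\epsilon-\frac{A-|t|}2\Bigr).
\]
With $\epsilon=\delta^2/64$, the error $e=c-y$ obeys
\begin{equation}
\label{eq:e}
0\le e\le c\Bigl(\frac{\delta^2}8+\frac{\mu-|t|}2\Bigr)\le\frac58\delta c.
\end{equation}
This proves (A) and $\|Y\|\le1$.

\paragraph{Step 2: the residual and the cost.}
By~\eqref{eq:res}, this singular value contributes $(\sigma-y)(1-y)=e|\sigma-1|+e^2$ to the residual. We have
\[
|\sigma-1|=|t|\,\frac{1+\sigma^2}{1+\sigma}\le|t|\max\{\sigma,1\},
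\qquad c\max\{\sigma,1\}=\sigma,
\qquad |t|(\mu-|t|)\le\frac{\delta^2}2.
\]
Together with~\eqref{eq:e} and $c^2\le\sigma$, these give $e|\sigma-1|\le\frac38\delta^2\sigma$ and $e^2\le\frac{25}{64}\delta^2\sigma$. Summing over singular values proves (B).

The chains in the three calls to $\Isq$ have lengths $\log_2\kappa+\mathcal O(1)$, $\log_2(1/\delta)+\mathcal O(1)$ and $2$. All other products number $\mathcal O(\log\log(\kappa/\delta))$. This proves part~1.

\paragraph{Step 3: reduce the lower bound to one variable.}
Run a matrix program with $m$ products on $Z=\sigma e_1e_1^\top$, where $|\sigma|\le\kappa$. By~\eqref{eq:degree}, $y(\sigma)=Y_{11}$ is a polynomial of degree $n\le2^m$. Let $c(\sigma)=\sign(\sigma)\min\{|\sigma|,1\}$. We claim that
\begin{equation}
\label{eq:uniform}
|y(\sigma)-c(\sigma)|\le2\delta\qquad(|\sigma|\le\kappa).
\end{equation}
Under (A) this is immediate. Under (B), take $X=\Pi_1(Z)$ in~\eqref{eq:res} and use $|y|\le1$ to get
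\[
\delta^2|\sigma|\ge\langle Z-X,X-Y\rangle+\|X-Y\|_F^2\ge(|\sigma|-1)_+\,|c-y|+(c-y)^2.
\]
The second term gives~\eqref{eq:uniform} for $|\sigma|\le2$, and the first gives it for $|\sigma|\ge2$.

\paragraph{Step 4: bound the degree.}
Let $g(\sigma)=y(\sigma+8\delta)-y(\sigma-8\delta)$. By~\eqref{eq:uniform}, we have $|g|\le20\delta$ for $|\sigma|\le\kappa-8\delta$, and
\[
g(1-8\delta)\ge12\delta,\qquad g(1+8\delta)\le4\delta.
\]
So $|g'(\xi)|\ge1/2$ at some $\xi$ with $|\xi|\le9/8\le9\kappa/16$. Since $\kappa-8\delta\ge15\kappa/16$, Bernstein's inequality gives $1/2\le20\delta n/(3\kappa/4)$. Therefore $n\ge\kappa/(54\delta)$, which proves part~2.

\paragraph{Step 5: a single hard matrix.}
Let $n$ be the largest odd integer strictly below $\kappa/(54\delta)$. The odd polynomials of degree at most $n$ form a space of dimension $(n+1)/2$. In this space, consider the closed convex sets
\[
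C_\sigma=\{y:|y(\sigma)-c(\sigma)|\le\delta\},\qquad\sigma\in[0,\kappa].
\]
By Step~4 they have no common point. Any $(n+1)/2$ of them with distinct positive indices have compact intersection, so some finite subfamily has no common point. By Helly's theorem, a subfamily of at most $(n+3)/2\le\kappa/\delta$ sets has none. Taking its indices as the diagonal of $Z$ proves part~3.\qed

\subsection{Proof of Theorem~\ref{thm:classical}}

\paragraph{Step 1: upper bounds.}
Apply Theorem~\ref{thm:root}. With $k=\max\{2,\lceil\log_2\kappa\rceil\}$, return $ZR(Z^\top Z)$ with $p=2$ for the polar factor, and $R(Z^\top Z)Z^\top$ with $p=1$ for the inverse. For an inverse root, return $R(Z)$ with $k=\max\{2,\lceil\frac12\log_2\kappa\rceil\}$.

\paragraph{Step 2: lower bounds in parts 1 and 2.}
Let $Z$ have $\sigma$ on its main diagonal and zeros elsewhere. Put $y(\sigma)=Y_{11}$ in part~1 and $y(\sigma)=Y_{11}/\kappa$ in part~2. In both cases $|y|\le3/2$ for $1/\kappa\le|\sigma|\le1$, and $y(1/\kappa)-y(-1/\kappa)\ge1$.

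Let $n=\deg y$ and $M=\max_{[-1,1]}|y|$. Bernstein's inequality gives $|y'|\le2nM$ on $[-1/\kappa,1/\kappa]$. If $n\le\kappa/4$, then $M\le3/2+2nM/\kappa$ implies $M\le3$, and hence $1\le12n/\kappa$. In every case $2^m\ge n\ge\kappa/12$.

\paragraph{Step 3: lower bound in part 3.}
We may assume $\kappa\ge6^p$. Take $Z=x\mathbf I$ and $y(x)=\kappa^{-1/p}Y_{11}$, of degree $n$. Then $|y|\le3/2$ on $[1/\kappa,1]$, while $y(1/\kappa)\ge1/2$ and $y(6^p/\kappa)\le1/4$. Markov's inequality gives $|y'|\le6n^2$, so $4^m\ge n^2\ge\kappa/(24\cdot6^p)$.\qed

\section{Semialgebraic functions}
\label{app:general}

\subsection{Notation and preliminaries}
Constants in this appendix may depend on $f$ but not on $\epsilon$, which is taken sufficiently small. A \emph{Nash function} is a real-analytic algebraic function.

We use two standard facts about a continuous semialgebraic function $f$ on $[-1,1]$~\citep{bcr}. First, $f$ is Nash outside a finite set $\Sigma$, in which we include $\pm1$. Second, on each side of $a\in\Sigma$ it has a convergent Puiseux expansion. That is, $f(x)=g(|x-a|^{1/p})$ for an integer $p\ge1$ and a function $g$ that is Nash near $0$. We fix one $p$ that works for all these expansions.

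Suppose that $f$ does not extend analytically across $a$. Let $\alpha_a>0$ be the least exponent at which the terms of the one-sided expansions fail to form a monomial in $x-a$. Then
\begin{equation}
\label{eq:puiseux}
f(x)=P_a(x)+H_a(x-a)+o(|x-a|^{\alpha_a}),
\end{equation}
where $P_a$ is a polynomial, and $H_a$ is positively homogeneous of degree $\alpha_a$ and is not a polynomial. If $f$ does extend analytically across $a$, put $\alpha_a=\infty$. With $\Sigma^\circ=\Sigma\cap(-1,1)$, define
\begin{equation}
\label{eq:gamma}
\gamma=\min\Bigl\{2\alpha_{-1},\ 2\alpha_1,\ \min_{a\in\Sigma^\circ}\alpha_a\Bigr\}.
\end{equation}

\subsection{Auxiliary lemmas}
The next two lemmas collect known devices. The second uses the reduction to a simple root in~\citep{kungtraub} and Ulm's division-free form of Newton's method.

\begin{lemma}[Cutoffs]
\label{lem:cutoff}
Let $K_0,K_1$ be fixed disjoint compact subsets of $[-B,B]$. With $\mathcal O(\log\log(1/\epsilon))$ products one can compute a polynomial $\chi$ such that $0\le\chi\le1$ on $[-B,B]$, $\chi\le\epsilon$ on $K_0$, and $\chi\ge1-\epsilon$ on $K_1$.
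\end{lemma}
\begin{proof}
The Weierstrass approximation theorem gives a fixed polynomial that works for $\epsilon=1/10$. Iterate the map $z\mapsto3z^2-2z^3$. It preserves $[0,1]$, commutes with $z\mapsto1-z$, and is at most $3z^2$ on $[0,1]$.
\end{proof}

\begin{lemma}[Nash functions]
\label{lem:nash}
Let $g$ be Nash near $0$, and let $B>0$. There is $\varrho>0$, independent of $\epsilon$, with the following property. With $\mathcal O(\log\log(1/\epsilon))$ products one can compute a polynomial that is $\mathcal O(1)$ on $[-B,B]$ and within $\mathcal O(\epsilon)$ of $g$ on $[-\varrho,\varrho]$.
\end{lemma}
\begin{proof}
Choose a nonzero polynomial $Q(t,y)$, of least degree in $y$, with $Q(t,g(t))=0$. Then $\partial_yQ(t,g(t))$ has a finite order $e$ at $0$. Write $g=P+t^{e+1}\zeta$, where $P$ is the Taylor polynomial of degree $e$. The order of $\partial_yQ(t,P(t))$ is also $e$, and
\[
Q(t,P+t^{e+1}y)=Q(t,P)+t^{e+1}\partial_yQ(t,P)\,y+t^{2e+2}Q_1(t,y)
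\]
for a polynomial $Q_1$. Setting $y=\zeta(t)$ shows that $t^{2e+1}$ divides $Q(t,P)$. Dividing the display by $t^{2e+1}$ gives a polynomial $\widetilde Q$ with $\widetilde Q(t,\zeta(t))=0$ and $\partial_y\widetilde Q(0,\zeta(0))\ne0$.

Consider the polynomial iteration
\[
y^+=y-u\,\widetilde Q(t,y),\qquad u^+=u\bigl(2-u\,\partial_y\widetilde Q(t,y^+)\bigr).
\]
It fixes the point $\bigl(\zeta(t),1/\partial_y\widetilde Q(t,\zeta(t))\bigr)$, and its Jacobian in $(y,u)$ vanishes there. Start it from the fixed point for $t=0$. For small $\varrho$, it converges quadratically and uniformly for $|t|\le2\varrho$. This computes $g$ within $\epsilon$ on $[-2\varrho,2\varrho]$ at the stated cost.

Finally, feed this program $t\chi(t)$ in place of $t$, where Lemma~\ref{lem:cutoff} provides $\chi\ge1-\epsilon$ for $|t|\le\varrho$ and $\chi\le\epsilon$ for $2\varrho\le|t|\le B$. The new argument always lies in $[-2\varrho,2\varrho]$, and it equals $t+\mathcal O(\epsilon)$ on $[-\varrho,\varrho]$.
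\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
The first inequality follows from~\eqref{eq:degree}. For the remaining claims it suffices to prove
\begin{equation}
\label{eq:goal}
\log_2n_f(\epsilon)\ge\gamma^{-1}\log_2(1/\epsilon)-\mathcal O(1),
\qquad
m_f(\epsilon)\le\gamma^{-1}\log_2(1/\epsilon)+\mathcal O(\log\log(1/\epsilon)).
\end{equation}
In Steps~1--3 we assume $\gamma<\infty$.

\paragraph{Step 1: the degree.}
Let $F(\varphi)=f(\cos\varphi)$. Fix an integer $\ell>\gamma$, and let $\Delta_t^\ell$ be the $\ell$-th forward difference with step $t$. Near a point $\varphi_0$ with $\cos\varphi_0\in\Sigma$, the function $F$ is an analytic function plus a remainder $E$. On each side, $E$ is a convergent Puiseux series of order at least $\gamma$. Thus $|E^{(j)}(\varphi)|\le C|\varphi-\varphi_0|^{\gamma-j}$ for $j\in\{0,\ell\}$. Using $j=0$ within distance $2\ell t$ of $\varphi_0$ and $j=\ell$ farther away, we get $\|\Delta_t^\ell F\|_\infty\le C't^\gamma$ for small $t$.

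Now choose $\varphi_0$ so that $\cos\varphi_0$ attains the minimum in~\eqref{eq:gamma}. By~\eqref{eq:puiseux}, $F(\varphi_0+u)$ is an analytic function plus $H(u)+o(|u|^\gamma)$. Here $H$ is positively homogeneous of degree $\gamma$ and is not a polynomial. At an endpoint $a$, for instance, $H$ is a nonzero multiple of $|u|^{2\alpha_a}$ with $\alpha_a\notin\mathbb Z$. For each fixed $v$,
\[
t^{-\gamma}\Delta_t^\ell F(\varphi_0+tv)\longrightarrow\Delta_1^\ell H(v)\qquad(t\to0^+).
\]
The limit is not analytic at $v=0$, so it is not constant. Hence there are $v,v'$ and $c>0$ such that, for small $t$, the values of $\Delta_t^\ell F$ at $\varphi_0+tv$ and $\varphi_0+tv'$ differ by at least $ct^\gamma$.

Let $y$ have degree at most $n$ and be within $\epsilon$ of $f$. Bernstein's inequality for the trigonometric polynomial $\Delta_t^\ell(y\circ\cos)$ gives
\[
ct^\gamma-2^{\ell+1}\epsilon\le nt\,|v-v'|\,(C't^\gamma+2^\ell\epsilon).
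\]
Taking $t^\gamma=2^{\ell+2}\epsilon/c$ yields $n=\Omega(\epsilon^{-1/\gamma})$. This is the first half of~\eqref{eq:goal}.

\paragraph{Step 2: one chain for all singularities.}
Define
\[
w(x)=c_0(1-x^2)\prod_{a\in\Sigma^\circ}(x-a)^2,
\qquad
\pi(x)=(1-x^2)\prod_{a\in\Sigma^\circ}(x-a),
\]
with $c_0>0$ chosen so that $w\le1$ on $[-1,1]$. Run Algorithm~\ref{alg:root} once, on the input $w(x)$, with root order $2p$, accuracy $\epsilon$ and $k=\lceil\gamma^{-1}\log_2(1/\epsilon)\rceil$. Let $R$ be its output. Put $t=w^{1/(2p)}$ and $\omega=tR$. Then $\omega\in[0,1]$ everywhere, and $\omega\ge1-\epsilon$ where $w\ge4^{-k}$.

With $\mathcal O(1)$ more products, form the polynomials
\[
\tilde t=wR^{2p-1}=t\,\omega^{2p-1},
\qquad
\tilde s=\pi R^p.
\]
We have $0\le\tilde t\le t$. Off $\Sigma$ we also have $\tilde s=\sign(\pi)\,\omega^p\sqrt{(1-x^2)/c_0}$. So both polynomials are $\mathcal O(1)$ on $[-1,1]$.

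\paragraph{Step 3: local approximations.}
For $a\in\Sigma$, choose a polynomial $P_a$ with $f-P_a=\mathcal O(w^{\gamma/2})$ near $a$. It is supplied by~\eqref{eq:puiseux}, or by Taylor's theorem if $\alpha_a=\infty$.

Suppose first that $a\in\Sigma^\circ$. Then $\sign(x-a)\sqrt w$ is a Nash coordinate near $a$. So on the two sides of $a$ we have $f-P_a=g_\pm(t)$, where $g_\pm$ are Nash near $0$ and $g_\pm(t)=\mathcal O(t^{p\gamma})$. Let $B_a(x)=\pm\sqrt{c_0/(1-x^2)}$, with the sign chosen so that $\tilde sB_a=\sign(x-a)\,\omega^p$ near $a$. Consider
\begin{equation}
\label{eq:local}
P_a(x)+\frac{1+\tilde sB_a(x)}2\,g_+(\tilde t)+\frac{1-\tilde sB_a(x)}2\,g_-(\tilde t).
\end{equation}
Where $w\ge4^{-k}$, we have $\omega=1-\mathcal O(\epsilon)$, so~\eqref{eq:local} equals $f+\mathcal O(\epsilon)$. Where $w<4^{-k}$, both $f-P_a$ and the last two terms are $\mathcal O(t^{p\gamma})=\mathcal O(2^{-k\gamma})=\mathcal O(\epsilon)$. So~\eqref{eq:local} is accurate on a fixed neighborhood of $a$.

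At an endpoint $a$, the function $w$ is itself a coordinate, so $f-P_a=g(t)$ for a Nash function $g$. The same two cases apply to $P_a+g(\tilde t)$. Near a point outside $\Sigma$ we use $f$ itself.

Replace each Nash function in these expressions by the polynomial from Lemma~\ref{lem:nash}, translating its argument if necessary. Every point of $[-1,1]$ then has a neighborhood, independent of $\epsilon$, and a polynomial that is within $\mathcal O(\epsilon)$ of $f$ there and is $\mathcal O(1)$ on $[-1,1]$. Each such polynomial costs $\mathcal O(\log\log(1/\epsilon))$ additional products.

\paragraph{Step 4: glue.}
If $\gamma=\infty$, the first half of~\eqref{eq:goal} is trivial, and Lemma~\ref{lem:nash} supplies the local polynomials without any chain. In either case, compactness gives a fixed finite cover by intervals $|x-x_l|\le\varrho_l$ such that the local polynomial $f_l$ is accurate for $|x-x_l|\le2\varrho_l$.

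Take cutoffs $\chi_l$ that are at least $1-\epsilon$ on the smaller interval and at most $\epsilon$ outside the larger one. The weights $\psi_l=\chi_l\prod_{l'<l}(1-\chi_{l'})$ are nonnegative, and their sum lies in $[1-\epsilon,1]$. Moreover, $\psi_l\le\epsilon$ outside the interval on which $f_l$ is accurate. Therefore $\sum_l\psi_lf_l=f+\mathcal O(\epsilon)$ uniformly. Rescaling $\epsilon$ by a constant gives the second half of~\eqref{eq:goal}.\qed

\section{Limitations}
\label{app:limitations}

\paragraph{Practical range.}
The results are asymptotic. The constants in the doubly logarithmic terms are large, and we claim no speedup at the condition numbers or in the low-precision formats used in current training. We have not carried out a floating-point stability analysis.

\paragraph{The second-order term.}
We do not know whether the additive $\mathcal O(\log\log(\kappa/\delta))$ term for clipping is necessary. When $\kappa$ is fixed and $\epsilon\to0$, the term $\log\log(1/\epsilon)$ dominates in Theorem~\ref{thm:classical}, and our argument does not identify its optimal coefficient.

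\paragraph{Scope of the lower bounds.}
The lower bounds concern a single evaluation by matrix products. They do not apply to methods that use linear solves or entrywise nonlinearities. They also leave room for optimizers that reuse information across successive updates.

\end{document}
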